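# A small curator provably helps locally private testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hybrid model of differential privacy, $m$ people trust a curator and $n$ others randomize their own data. For testing one distribution against another, the combination is known to be essentially no stronger than the better of its parts. We show that it is polynomially stronger for identity and closeness testing, and we determine the trade-off between $m$ and $n$ up to constant factors. For example, at constant accuracy and privacy, closeness testing on $k$ symbols takes $\Theta(k^{2/3})$ curator samples or $\Theta(k)$ local users. A curator with $\sqrt k\le m\ll k^{2/3}$ samples lowers the number of users to $\Theta(k^2/m^2)$. Our protocol has two rounds, while our lower bounds allow unrestricted interaction. We also prove that two rounds are optimal, up to a squared logarithm, for every testing problem with a simple null hypothesis.

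## 1 Introduction

Checking whether data fit a model, or whether two populations agree, is a basic step in a learning pipeline. When the data are sensitive, its cost depends on trust. A trusted curator can often run a differentially private (DP) test with about as many samples as a non-private test [1, 2]. Under local privacy, where each person randomizes their own record, the cost is polynomially larger [3, 4, 5].

A population may contain both kinds of people: a few who opt in to a curator, and many who do not. This is the *hybrid model* of Avent et al. [6]. Its basic question is whether the two groups can together do something that neither can do alone.

One line of work averages an estimate from each group, which improves mean estimation by a constant factor [7]. Another, due to Beimel et al. [8], obtains large separations on tasks that split into two parts, such as selecting a coordinate and then estimating its mean. For testing, their answer is negative. If a hybrid protocol distinguishes two fixed distributions, then one of the groups does so alone with a quarter of the advantage [8, Theorem 6.2]. This leaves open the case of composite hypotheses, which includes the two standard problems of distribution testing.

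We settle both problems. Instead of averaging the two groups' estimates of the discrepancy, we take their inner product: the curator proposes a direction, and the users measure the discrepancy along it. A curator with too few samples to reach a decision can still propose a direction that is much better than a random one. Table 1 shows the effect.

**Table 1.** Closeness testing on $k$ symbols at constant accuracy and privacy.

| | curator samples | local users |
|---|---|---|
| only curator [2] | $\Theta(k^{2/3})$ | – |
| only users [3, 4, 9] | – | $\Theta(k)$ |
| curator and users (this work) | $\sqrt k\le m\ll k^{2/3}$ | $\Theta(k^2/m^2)$ |

We make three contributions.

1) We give a two-round hybrid protocol for identity and closeness testing in which each user sends one bit.

2) We prove matching lower bounds, with no logarithmic gap, against fully interactive protocols. They cover every privacy level of the curator, including public data. They also show that the gain disappears if the users do not hear from the curator.

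3) For any problem with a simple null, we reduce every hybrid protocol to two rounds, at the cost of a constant factor in $m$ and a squared logarithm in $n$. As far as we know, this is new even in the purely local model.

## 2 Preliminaries

We write $\mathrm{TV}$ for total variation distance. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Data domains are finite, and the set of transcripts is countable.

### 2.1 Differential Privacy in the Hybrid Model

A curator holds a dataset, and each user holds one record. They write messages on a public board, which may also contain public coins. The board determines who speaks next, when to stop, and the output. A message depends on the board and on the speaker's data and private coins. Each party may speak any number of times.

**Definition 2.1 (Hybrid protocol).** A protocol is $(\epsilon_c,\epsilon)$-*private* if the probability of each transcript changes by a factor of at most $e^{\epsilon_c}$ when one curator record is replaced, and at most $e^{\epsilon}$ when one user's record is replaced.

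Throughout, protocols are $(\epsilon_c,\epsilon)$-private with $\epsilon\in(0,1]$ and $\epsilon_c\in(0,\infty]$. The value $\epsilon_c=\infty$ means that the curator's data are public. We put $\bar\epsilon=\min\{\epsilon_c,1\}$.

A protocol is *two-round* if the curator sends one message and then each user, seeing only that message, sends one bit. It is *users-first* if no user speaks after the curator's first message. Non-interactive protocols can be regarded as users-first.

### 2.2 Differentially Private Testing

Let $k\ge2$ and $0<\alpha\le1/16$. A tester must accept if $p=q$ and reject if $\mathrm{TV}(p,q)\ge\alpha$, each with probability at least $2/3$. Here $p,q$ are distributions on $k$ symbols, and all records are independent.

- In *identity testing*, $q$ is known. The curator has $m$ samples from $p$, and $n$ users have one each. Solving the problem means solving it for every $q$.
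- In *closeness testing*, both distributions are unknown. The curator has $m$ samples from each, and there are $n$ users from each.

Define
$$
m_{\rm id}=\frac{\sqrt k}{\alpha^2}+\frac{\sqrt k}{\alpha\sqrt{\bar\epsilon}}+\frac{k^{1/3}}{\alpha^{4/3}\bar\epsilon^{2/3}}+\frac1{\alpha\bar\epsilon},
\qquad
m_{\rm cl}=m_{\rm id}+\frac{k^{2/3}}{\alpha^{4/3}} .
$$

**Fact 2.2.** An $\bar\epsilon$-DP curator alone can test identity with $O(m_{\rm id})$ samples [1] and closeness with $O(m_{\rm cl})$ samples [2] (see also [9]).

Apart from textbook inequalities and mechanisms, this is the only result we use without proof.

## 3 Combining the curator's and the users' samples

The following steps are repeated a constant number of times on disjoint batches of data.

1. The curator computes histograms $X$ and $Y$ of its samples from $p$ and $q$. It publishes
$$
f_j=\operatorname{sign}\big(X_j-Y_j+\mathrm{Lap}(2/\bar\epsilon)\big),\qquad j\in[k], \tag{1}
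$$
with independent Laplace noise in each coordinate.
2. A user holding $x$ reports $f_x$ by $\epsilon$-randomized response.
3. The reports give an unbiased estimate of $\langle f,p-q\rangle$. We reject if it is far from zero.

Under the null, the inner product is exactly zero. Under the alternative, it is $\gtrsim s$ in absolute value with constant probability, where
$$
s^2=\frac{\alpha^2}{k}+\alpha^2\min\Big\{1,\ \frac{m\alpha^2}{k},\ \Big(\frac{m\alpha\bar\epsilon}{k}\Big)^2\Big\}. \tag{2}
$$
A uniformly random $f$ achieves the first term. The second term is the curator's contribution.

**Theorem 3.1 (Upper bound).** There is a universal constant $C$ such that, for every $m\ge0$, two-round protocols solve identity and closeness testing whenever $n\ge C/(\epsilon^2s^2)$.

**Table 2.** The order of $1/(\epsilon^2s^2)$ when the curator has too few samples to test alone. Here $m_0=\max\{1/\alpha^2,\sqrt k/(\alpha\bar\epsilon)\}$.

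| curator samples | users |
|---|---|
| $m\le m_0$ | $k/(\alpha^2\epsilon^2)$ |
| $m\ge m_0$ and $m\le k/\bar\epsilon^2$ | $k^2/(m^2\alpha^4\bar\epsilon^2\epsilon^2)$ |
| $m\ge m_0$ and $m\ge k/\bar\epsilon^2$ | $k/(m\alpha^4\epsilon^2)$ |

*Remark 3.2.* Replacing a record changes $X-Y$ by at most $2$ in $\ell_1$, so (1) is $\bar\epsilon$-DP. Each party sends a single private message, and is therefore protected even if all the others collude.

## 4 Optimality of the hybrid tester

### 4.1 Replacing the users

Our lower bounds replace the users by *surrogates*, whose records come from a distribution $w$ of our choice. The first lemma bounds the effect by one bounded query per user, however often that user speaks.

**Lemma 4.1.** Fix a protocol and the curator's input. Let $\mathsf R$ be the law of the transcript $\tau$ when the users' records are independent with laws $p_1,p_2,\dots$. Let $\mathsf S$ be its law when they are i.i.d. from $w$. There are functions $f_i(\tau,\cdot)$ with values in $[-1,1]$ and mean zero under $w$, determined by the protocol, $\tau$ and $w$, such that
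$$
\mathrm{TV}(\mathsf R,\mathsf S)^2\le 5\,\mathbb E_{\tau\sim\mathsf S}\min\Big\{1,\ 4\epsilon^2\sum_i\langle f_i(\tau,\cdot),p_i\rangle^2\Big\}. \tag{3}
$$
In a users-first protocol, $f_i$ depends on $\tau$ only through the part before the curator speaks.

By convexity, (3) also holds when the curator's input, the $p_i$ and $w$ are jointly random, with the expectation taken over all of them. The next lemma limits how well a query can align with hidden parameters.

**Lemma 4.2.** Let $\theta_1,\dots,\theta_r$ be independent discrete variables, and let $\xi_j=\xi_j(\theta_j)$ be bounded with mean zero. Let $T$ be discrete. Suppose that changing $\theta_j$ alone changes each probability $\mathbb P(T=\tau\mid\theta)$ by a factor of at most $e^{\eta_j}$, where $\eta_j\in[0,\infty]$. Then, for any functions $\varphi_j(T)\in[-1,1]$,
$$
\Big\|\sum_j\varphi_j(T)\xi_j\Big\|_{L^2}\le3\Big(\sum_j\mathbb E\xi_j^2\Big)^{1/2}+2\sum_j\min\{1,\eta_j\}\,\mathbb E|\xi_j| .
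$$

### 4.2 The optimal trade-off

Let $m_*$ denote $m_{\rm id}$ for identity testing and $m_{\rm cl}$ for closeness testing.

**Theorem 4.3 (Lower bound).** There is a universal constant $c>0$ such that, for either problem, no protocol succeeds if
$$
m\le c\,m_*\qquad\text{and}\qquad n\le \frac{c}{\epsilon^2s^2}.
$$
No users-first protocol succeeds if $m\le c\,m_*$ and $n\le ck/(\alpha^2\epsilon^2)$.

Together with Fact 2.2 and Theorem 3.1, this gives the full answer.

**Corollary 4.4.** Up to universal constants, either problem is solvable if and only if $m\gtrsim m_*$ or $n\gtrsim1/(\epsilon^2s^2)$.

The following consequences can be read from (2).

- **The gain is polynomial for both problems.** Table 1 covers closeness. For identity with $\alpha=k^{-1/2}$ and constant privacy, the curator alone needs order $k^{3/2}$ samples and the users alone need order $k^2$. Together they need $mn\asymp k^3$, for $k\le m\le ck^{3/2}$.
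- **Public data are no better than a $1$-DP curator,** up to constants.
- **A strongly private curator gives no such gain for identity.** If $\bar\epsilon\le\alpha$, then $m_{\rm id}\lesssim m_0$, so the better of the two groups is optimal.
- **Full interaction does not help local identity testing.** This is the case $m=0$.

### 4.3 Two rounds beyond identity testing

A *goodness-of-fit problem* consists of a known distribution $q$, to be accepted, and an arbitrary family $\mathcal A$ of distributions, to be rejected. The success probability is again $2/3$.

**Theorem 4.5.** Suppose that a protocol with $m$ curator samples and $n$ users solves a goodness-of-fit problem. Put $n'=n\log^2(2+n\epsilon^2)$.

1. A two-round protocol with the same privacy parameters solves it with $O(m)$ curator samples and $O(n')$ users.
2. If the original protocol is users-first, then $\mathcal A=\mathcal A_1\cup\mathcal A_2$, where the curator alone tests $q$ against $\mathcal A_1$ with $O(m)$ samples, and $O(n')$ non-interactive users with public coins test $q$ against $\mathcal A_2$.

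When $m=0$, the curator's message is just public randomness. Thus, in the local model, full interaction saves at most a squared logarithm over non-interactive public-coin protocols on any goodness-of-fit problem.

## 5 Related works

Without privacy, the optimal rates for identity and closeness testing are classical [10, 11, 12]. We use the hard instances of Paninski [10] and of Diakonikolas and Kane [12]. Central DP testing was studied in [13, 14, 1, 2]. Step 2 of Appendix A.4 rederives the curator-only lower bound of [1], because we need it for a specific prior.

In the local model, the random-query tester is due to Acharya et al. [3], and matching lower bounds for sequentially interactive protocols appear in [4, 5, 15]. Canonne and Sun [9] test closeness when the two populations have different privacy parameters within one trust model.

Learning a query in one stage and measuring it in the next has two close precedents. Berrett and Butucea [5] do so within the local model. Acharya et al. [15] construct "leaky-query" channels that occasionally reveal a sample, and their tester then queries the set of revealed samples. Our protocol follows this idea. What it adds is a privately generated query, and an analysis that is tight for two arbitrary unknown distributions.

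Joseph et al. [16] show that full interaction does not help in locally private testing of simple or convex hypotheses. For other problems it can help exponentially [17]. Theorem 4.5 needs no convexity of $\mathcal A$. Running an algorithm against the null to extract its queries is a standard device for statistical queries [18], and Lemma 4.1 makes it quantitative for fully interactive private protocols. The multiscale sampling in that theorem is Levin's work-investment strategy (see [19]). Lemma 4.2 is a second-moment form of the principle that privacy prevents overfitting [20].

## 6 Discussion

We determined the sample complexity of identity and closeness testing in the hybrid model. A small curator helps by telling the users what to measure, and for any simple null one such message is nearly optimal.

Our results concern pure DP with $\epsilon\le1$. When $\epsilon_c$ is at least a constant, the lower bounds hold with no constraint on the curator, so they also cover a curator with approximate DP. We have not treated approximate DP in the other regimes, and we do not know whether the logarithms in Theorem 4.5 are necessary.

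## A Main proofs

### A.1 Proof of Theorem 3.1

It suffices to treat closeness, since samples from a known $q$ can be simulated. Put $\Delta=p-q$ and $b=2/\bar\epsilon$, and suppose $\|\Delta\|_1\ge2\alpha$. Assume first that $X_j\sim\mathrm{Poi}(\lambda p_j)$ and $Y_j\sim\mathrm{Poi}(\lambda q_j)$ are all independent. Then the signs $f_j$ in (1) are independent.

**Step 1: one coordinate.** By symmetry, suppose $\Delta_j\ge0$. A Laplace variable is a difference of two independent exponentials. Hence the argument of the sign in (1) has the law of $U-U'+J$, where the three variables are independent, $J\sim\mathrm{Poi}(\lambda\Delta_j)$, and $U,U'$ are each distributed as $\mathrm{Poi}(\lambda q_j)+b\,\mathrm{Exp}(1)$. Since $U-U'$ is symmetric and continuous,
$$
\mathbb Ef_j=\mathbb P(|U-U'|<J).
$$

Let $\sigma_j^2=2\lambda\min\{p_j,q_j\}+2b^2=2\operatorname{Var}U$. By Chebyshev's inequality, $U$ lies within $\sigma_j$ of its mean with probability at least $1/2$. For $t>0$, cover this range by at most $(2\sigma_j+t)/t$ disjoint half-open intervals of length $t$. By Cauchy–Schwarz, $U$ and $U'$ fall in the same interval with probability at least $t/(4(2\sigma_j+t))$.

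The Poisson identity $\mathbb E[Jg(J)]=\lambda\Delta_j\,\mathbb Eg(J+1)$ and Jensen's inequality now give, for either sign of $\Delta_j$,
$$
\Delta_j\,\mathbb Ef_j\ \ge\ \frac{\lambda\Delta_j^2}{4(2\sigma_j+1+\lambda|\Delta_j|)}\ \ge0 . \tag{4}
$$

**Step 2: the inner product.** Let $G=\langle f,\Delta\rangle$. We have $\sum_j\sigma_j\le\sqrt{2\lambda k}+\sqrt2\,bk$. By (4) and Cauchy–Schwarz,
$$
\mathbb EG\ge\frac{\lambda\|\Delta\|_1^2}{4\big(2\sum_j\sigma_j+k+\lambda\|\Delta\|_1\big)}\gtrsim\min\Big\{\alpha,\ \alpha^2\sqrt{\frac\lambda k},\ \frac{\lambda\alpha^2\bar\epsilon}{k}\Big\}. \tag{5}
$$
The cross terms in $\mathbb EG^2$ are nonnegative by (4), so
$$
\mathbb EG^2\ge\|\Delta\|_2^2\ge4\alpha^2/k. \tag{6}
$$
Independence gives $\mathbb E(G-\mathbb EG)^4\le7\|\Delta\|_2^4$. With (6), this implies $\|G\|_{L^4}\le3\|G\|_{L^2}$. The Paley–Zygmund inequality for $G^2$ yields
$$
\mathbb P\big(|G|\ge\tfrac12\|G\|_{L^2}\big)\ge1/144 . \tag{7}
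$$

**Step 3: the protocol.** Split the data into $700$ batches, with $m'=\lfloor m/700\rfloor$ curator samples from each distribution per batch. Let $\lambda=m'/600$. In each batch and for each distribution, the curator uses an independent $\mathrm{Poi}(\lambda)$ number of samples, capped at $m'$. By Markov's inequality, the caps matter with probability at most $1/300$ per batch. The batches are disjoint, so privacy follows from Remark 3.2.

Equations (5) and (6) give $\|G\|_{L^2}\ge2c_0s$ for a universal $c_0>0$. (If $m<700$, then (6) alone suffices.) By (7), each batch has $|G|\ge c_0s$ with probability at least $1/144-1/300\ge1/300$. Hence some batch does with probability at least $0.9$.

A debiased randomized response has variance $O(1/\epsilon^2)$. Given $f$, the users of a batch therefore estimate $G$ without bias and with variance $O(1/(n\epsilon^2))$. For large $C$, all $700$ estimates have error below $c_0s/2$ with probability at least $0.9$.

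Reject if some estimate has absolute value at least $c_0s/2$. Since $G=0$ when $p=q$, the test is correct with probability at least $0.8$ in both cases. ∎

### A.2 Proof of Lemma 4.1

A transcript occurs exactly when each party's data and coins are consistent with that party's messages. Hence, on curator input $D$ and user records $x_i$,
$$
\mathbb P(\tau\mid D,x)=g_0(\tau,D)\prod_ig_i(\tau,x_i).
$$
Consider only transcripts that are possible on some input. For these, privacy gives $0<g_i(\tau,x)\le e^\epsilon g_i(\tau,x')$ for all $x,x'$. Define
$$
f_i(\tau,x)=\frac1{2\epsilon}\Big(\frac{g_i(\tau,x)}{\langle g_i(\tau,\cdot),w\rangle}-1\Big),\qquad a_i=2\epsilon\,\langle f_i(\tau,\cdot),p_i\rangle .
$$
Then $f_i$ has mean zero under $w$. Since $e^\epsilon-1<2\epsilon$, we have $|f_i|\le1$ and $a_i\in(-1,2)$. The function $g_i$ depends only on the board up to the last message of user $i$, which proves the users-first claim.

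Changing the law of each user $i\in I$ from $w$ to $p_i$ multiplies the probability of $\tau$ by $\prod_{i\in I}(1+a_i)$. Therefore
$$
\mathbb E_{\mathsf S}\prod_{i\in I}(1+a_i)=1\quad\text{for every set } I \text{ of users}. \tag{8}
$$
Put
$$
L=\prod_i(1+a_i),\qquad L'=\prod_i(1-a_i/2),\qquad V=\min\Big\{1,\sum_ia_i^2\Big\}.
$$
Both products are positive, and $L=d\mathsf R/d\mathsf S$. Writing $1-a_i/2=\frac32-\frac12(1+a_i)$ and expanding, (8) gives $\mathbb E_{\mathsf S}L'=1$.

For $a\ge-1$ we have $(1+a)(1-a/2)^2=1-a^2(3-a)/4\ge1-a^2$. Hence $L(L')^2\ge1-V$, the case $V=1$ being trivial. It follows that $L'\ge(1-V)/\sqrt L$.

The convex function $x+2/\sqrt x$ has its minimum $3$ at $x=1$, and its second derivative is at least $3/2$ on $(0,1]$. Consequently,
$$
L+2L'\ \ge\ (1-V)\Big(3+\tfrac34(1-L)_+^2\Big)\ \ge\ 3+\tfrac34(1-L)_+^2-\tfrac{15}4V .
$$
The left side has mean $3$, so $\mathbb E_{\mathsf S}(1-L)_+^2\le5\,\mathbb E_{\mathsf S}V$. Since $\mathrm{TV}(\mathsf R,\mathsf S)=\mathbb E_{\mathsf S}(1-L)_+$, Jensen's inequality gives (3). ∎

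### A.3 Proof of Lemma 4.2

Let $A=\sum_j\mathbb E\xi_j^2$ and $I=\{j:\eta_j\le1\}$. By independence, the coordinates outside $I$ contribute at most
$$
\Big\|\sum_{j\notin I}|\xi_j|\Big\|_{L^2}\le\sqrt A+\sum_{j\notin I}\mathbb E|\xi_j| .
$$

Let $G=\sum_{j\in I}\varphi_j\xi_j$ and $B=\sum_{j\in I}\eta_j\mathbb E|\xi_j|$. For $j\in I$, the variable $G_j=G-\varphi_j\xi_j$ is a function of $(T,\theta_{-j})$. By Bayes' rule, the law of $\theta_j$ given $(T,\theta_{-j})$ is within a factor $e^{\eta_j}$ of its prior law. Since $\mathbb E\xi_j=0$,
$$
\big|\mathbb E[\xi_j\mid T,\theta_{-j}]\big|\le(e^{\eta_j}-1)\mathbb E|\xi_j|\le2\eta_j\mathbb E|\xi_j| .
$$
Also $\mathbb E|G_j|\le\|G\|_{L^2}+\mathbb E|\xi_j|$. Therefore
$$
\|G\|_{L^2}^2=\sum_{j\in I}\mathbb E[\varphi_j^2\xi_j^2]+\sum_{j\in I}\mathbb E[\xi_j\varphi_jG_j]\le3A+2B\|G\|_{L^2}.
$$
Thus $\|G\|_{L^2}\le\sqrt{3A}+2B$. Adding the two contributions proves the lemma. ∎

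### A.4 Proof of Theorem 4.3 for identity testing

Let $r=\lfloor k/2\rfloor$ and $a=2\alpha\le1/8$. Identify $2r$ of the symbols with $[r]\times\{\pm1\}$, and let $q$ be uniform on them. For uniform $Z\in\{\pm1\}^r$, put
$$
p_Z(j,y)=\frac{1+ayZ_j}{2r},\qquad\text{so that}\quad \mathrm{TV}(p_Z,q)=\alpha .
$$
We call $j$ the *group* of a record and $y$ its *sign*. The groups of the curator's records have the same law under $q$ and under every $p_Z$. Let $t_j$ be the number of these records in group $j$.

Consider three transcript laws:

- $\mathsf R_1$, where all records come from $p_Z$;
- $\mathsf S$, where the curator's records come from $p_Z$ and the users' records from $q$;
- $\mathsf R_0$, where all records come from $q$.

A successful tester has $\mathrm{TV}(\mathsf R_1,\mathsf R_0)\ge1/3$. We show that both laws are close to $\mathsf S$.

If $g,g'$ are the probabilities of a transcript on two neighboring curator inputs, then privacy gives
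$$
|g-g'|\le\tanh(\epsilon_c/2)(g+g')\le\bar\epsilon\,(g+g'). \tag{9}
$$
This remains true after averaging over the other records.

**Step 1: $\mathsf R_1$ is close to $\mathsf S$.** Apply Lemma 4.1 with $w=q$. For a fixed user $i$,
$$
\langle f_i,p_Z\rangle=\frac arG,\qquad G=\sum_j\varphi_jZ_j,\qquad \varphi_j=\frac{f_i(\tau,(j,1))-f_i(\tau,(j,-1))}2\in[-1,1].
$$
Trivially $G^2\le r^2$. We give two further bounds under $\mathsf S$.

First, condition on the groups of the curator's records. By (9), changing the mean of one sign from $a$ to $-a$ changes the probability of a transcript by a factor of at most $(1+a\bar\epsilon)/(1-a\bar\epsilon)\le e^{3a\bar\epsilon}$. Lemma 4.2 with $\xi_j=Z_j$ and $\eta_j=3a\bar\epsilon t_j$ gives
$$
\mathbb EG^2\lesssim r+a^2\bar\epsilon^2m^2 .
$$

Second, condition on the curator's whole sample $D$. The $Z_j$ are then independent of each other and of $\tau$. Let $\mu_j$ be their conditional means. By Pinsker's inequality,
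$$
\sum_j\mathbb E\mu_j^2\le2I(Z;D)\le2m\max_z\mathrm{KL}(p_z\|q)\le2ma^2 .
$$
Hence $\mathbb EG^2\le r+r\sum_j\mathbb E\mu_j^2\le r+2rma^2$.

The three bounds give $\mathbb E\langle f_i,p_Z\rangle^2\lesssim s^2$, and so
$$
\mathrm{TV}(\mathsf R_1,\mathsf S)^2\lesssim n\epsilon^2s^2 . \tag{10}
$$
In a users-first protocol, $\varphi$ is independent of $Z$ under $\mathsf S$. Then $\mathbb EG^2\le r$, and (10) holds with $\alpha^2/k$ in place of $s^2$.

**Step 2: $\mathsf S$ is close to $\mathsf R_0$.** These laws differ only through the curator's sample, so we may assume $m\ge1$. With $Z'$ an independent copy of $Z$,
$$
1+\chi^2\big(\mathbb E_Z\,p_Z^{\otimes m}\,\|\,q^{\otimes m}\big)=\mathbb E\Big(1+\frac{a^2\langle Z,Z'\rangle}r\Big)^m\le\exp\Big(\frac{m^2a^4}{2r}\Big).
$$
Thus $\mathrm{TV}(\mathsf S,\mathsf R_0)\lesssim m\alpha^2/\sqrt k$.

Next, fix a set of transcripts and condition on the groups. For $\theta\in[-a,a]^r$, let $F(\theta)$ be the probability of this set when the curator's signs in group $j$ have mean $\theta_j$ and the users follow $q$. Then
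$$
\partial_jF=\sum_{l\text{ in group }j}\mathbb E\,d_l ,
$$
where $d_l$ is half the change in probability when sign $l$ goes from $-1$ to $1$. It is a function of the other signs, and $|d_l|\le\bar\epsilon/2$ by (9).

The score for $\theta_j$ of the other $t_j-1$ signs in the group has variance $(t_j-1)/(1-\theta_j^2)$. Differentiating again and using Cauchy–Schwarz, we obtain
$$
|\partial_jF|\le\bar\epsilon\,t_j,\qquad|\partial_j^2F|\le\bar\epsilon\,t_j\sqrt{(t_j-1)_+}.
$$
Replace $\theta_j=0$ by $aZ_j$, one coordinate at a time. Since $Z_j$ is symmetric, step $j$ changes $\mathbb EF$ by at most $\bar\epsilon\,t_j\min\{a,\ a^2\sqrt{(t_j-1)_+}\}$.

With $B\sim\mathrm{Bin}(m-1,1/r)$, we have
$$
\mathbb E\sum_jt_j\sqrt{(t_j-1)_+}=m\,\mathbb E\sqrt B\le m\min\{m/r,\sqrt{m/r}\}.
$$
Altogether,
$$
\mathrm{TV}(\mathsf S,\mathsf R_0)\lesssim\min\Big\{\frac{m\alpha^2}{\sqrt k},\ \frac{\bar\epsilon m^2\alpha^2}k,\ \frac{\bar\epsilon m^{3/2}\alpha^2}{\sqrt k},\ \bar\epsilon m\alpha\Big\}. \tag{11}
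$$

If $m\le c\,m_{\rm id}$, then $m$ is at most $4c$ times one of the four terms of $m_{\rm id}$. For $c\le1/4$, the corresponding term of (11) is at most $4c$. For small $c$, (10) and (11) therefore give $\mathrm{TV}(\mathsf R_1,\mathsf R_0)<1/3$. ∎

### A.5 Proof of Theorem 4.3 for closeness testing

A closeness tester gives an identity tester with $2n$ users, in which the curator and half of the users draw their own samples from $q$. This preserves the users-first property. After decreasing $c$, Appendix A.4 therefore covers the cases $m=0$ and $k^{2/3}/\alpha^{4/3}\le m_{\rm id}$.

In the remaining case $k^{2/3}/\alpha^{4/3}>\sqrt k/\alpha^2$, so $\alpha>k^{-1/4}$. It follows that
$$
1\le m\le\frac{2c\,k^{2/3}}{\alpha^{4/3}}\le2ck,\qquad s^2=\frac{\alpha^2}k+\frac{\bar\epsilon^2m^2\alpha^4}{k^2}. \tag{12}
$$
The null is now composite, and the users can learn a good deal about it. We will therefore let the surrogate distribution depend on the curator's sample.

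**Step 1: the instances.** Put
$$
r=k-1,\qquad M=1000m,\qquad\beta=16\alpha/r,\qquad v=M\beta .
$$
For small $c$ we have $M\le r/2$, and hence $v\le1/2$.

Define measures $P,Q$ on $\{0,\dots,r\}$ with $P_0=Q_0=1$. Independently, each $j\in[r]$ is *heavy* with probability $M/r$, in which case $P_j=Q_j=1/M$. Otherwise it is *light*, and
$$
(P_j,Q_j)=(\beta,\beta)\ \text{ under }H_0,\qquad (P_j,Q_j)=\big(\beta(1+Z_j),\ \beta(1-Z_j)\big)\ \text{ under }H_1,
$$
where the $Z_j$ are independent uniform signs. Let $L_j$ indicate that $j$ is light. Set $p=P/\|P\|_1$ and $q=Q/\|Q\|_1$.

Under $H_0$ we have $p=q$. Under $H_1$, the mass $\|P\|_1$ has mean at most $3$ and variance at most $2/M$. The number of light $j$ with $Z_j=1$ is binomial with mean at least $r/4$. By Chebyshev's inequality, with probability at least $1-2/M-16/r\ge0.99$, the mass is at most $4$ and this number is at least $r/8$. Since $Q$ vanishes on these symbols, we then have $\mathrm{TV}(p,q)\ge2\beta(r/8)/4=\alpha$.

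To generate the curator's input, draw independent counts $X_j\sim\mathrm{Poi}(MP_j)$ and $Y_j\sim\mathrm{Poi}(MQ_j)$. Pad each of the two multisets with zeros if it has fewer than $m$ items. Then draw $m$ items from each, in order and without replacement. Padding has probability at most $8/M<0.01$, and in its absence the samples are i.i.d. from $p$ and $q$.

Let $\mathsf R_0,\mathsf R_1$ be the resulting transcript laws under $H_0,H_1$. A successful tester satisfies
$$
\mathrm{TV}(\mathsf R_0,\mathsf R_1)\ge1/3-0.03>0.3 . \tag{13}
$$

If one count increases by one, the two inputs can be coupled to differ in at most one record. Indeed, if padding was needed, the new item replaces a padded zero. Otherwise, draw from the larger multiset and exchange the new item, if drawn, for a random undrawn one. Hence, for a fixed law of the users' records,
$$
\text{an }\ell_1\text{ change of }t\text{ in }(X,Y)\text{ changes transcript probabilities by a factor of at most }e^{t\epsilon_c}. \tag{14}
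$$

**Step 2: the surrogates.** For $j\in[r]$, let $N_j=X_j+Y_j$. The pairs $(L_j,N_j)$ are i.i.d., are independent of $Z$, and have the same law under both hypotheses. Specifically, $N_j\sim\mathrm{Poi}(2)$ if $j$ is heavy and $N_j\sim\mathrm{Poi}(2v)$ if it is light. Put $\rho(t)=\mathbb P(L_j=1\mid N_j=t)$.

Let $\mathcal U$ consist of all the $N_j$, together with $L_j$ for those $j$ with $N_j\le1$. Define
$$
W_j=\mathbb E\big[(P_j+Q_j)/2\mid\mathcal U\big],\qquad w=W/\|W\|_1 .
$$
This is the same function of $\mathcal U$ under both hypotheses. Let $\mathsf S_0,\mathsf S_1$ be the transcript laws when all users draw from $w$ instead.

**Step 3: $\mathsf S_0$ is close to $\mathsf S_1$.** Both laws are obtained from $(\mathcal U,X,Y)$ by the same randomized map. The law of $(\mathcal U,X_0,Y_0)$ does not depend on the hypothesis, and the $X_j$ are independent given $\mathcal U$.

If $N_j\le1$, the conditional law of $X_j$ is the same under both hypotheses. If $N_j=t\ge2$, it is $\mathrm{Bin}(t,\frac12)$ under $H_0$, and under $H_1$ it is
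$$
(1-\rho(t))\,\mathrm{Bin}(t,\tfrac12)+\rho(t)\,\mathrm{Unif}\{0,t\}.
$$
The $\chi^2$-divergence of the latter from the former is at most $\rho(t)^22^t$. Moreover,
$$
\mathbb P(N_j=t)\rho(t)\le\frac{(2v)^t}{t!},\qquad\mathbb P(N_j=t)\ge\frac Mr\,e^{-2}\,\frac{2^t}{t!}.
$$
The chain rule, the bound $\mathrm{KL}\le\chi^2$, and (12) give
$$
\mathrm{KL}(\mathsf S_1\|\mathsf S_0)\le r\sum_{t\ge2}\mathbb P(N_j=t)\rho(t)^22^t\le\frac{e^2r^2}M\sum_{t\ge2}\frac{(4v^2)^t}{t!}\lesssim\frac{m^3\alpha^4}{k^2}\lesssim c^3 . \tag{15}
$$

**Step 4: $\mathsf R_h$ is close to $\mathsf S_h$ for $h\in\{0,1\}$.** Fix a user from $p$, and let $\varphi_j=f_i(\tau,j)$ be its query from Lemma 4.1. A user from $q$ is treated in the same way, with $-Z$ in place of $Z$. All expectations below are in the surrogate experiment.

Since $\langle\varphi,W\rangle=0$ and $\|P\|_1\ge1$, we have $|\langle\varphi,p\rangle|\le|\langle\varphi,P-W\rangle|$. Furthermore,
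$$
\langle\varphi,P-W\rangle=-\Big(\frac1M-\beta\Big)G_1+h\beta G_2,
$$
where $0\le1/M-\beta\le1/M$ and
$$
G_1=\sum_{j\in[r]:\,N_j\ge2}\varphi_j\big(L_j-\rho(N_j)\big),\qquad G_2=\sum_{j\in[r]}\varphi_jL_jZ_j .
$$

*Bound on $G_1$.* Condition on $\mathcal U$, which fixes $w$. For $j$ with $N_j\ge2$, take $\theta_j=(L_j,X_j)$ and $\xi_j=L_j-\rho(N_j)$. The $\theta_j$ are independent of each other and of the remaining counts. We have $\mathbb E\xi_j=0$, $\mathbb E\xi_j^2\le\rho(N_j)$ and $\mathbb E|\xi_j|\le2\rho(N_j)$.

By (14), Lemma 4.2 applies with $\eta_j=2\epsilon_cN_j$, for which $\min\{1,\eta_j\}\le2\bar\epsilon N_j$. Writing $\Gamma_j=N_j\rho(N_j)\mathbf 1\{N_j\ge2\}$, we get
$$
\mathbb E[G_1^2\mid\mathcal U]\lesssim\sum_j\Gamma_j+\bar\epsilon^2\Big(\sum_j\Gamma_j\Big)^2 .
$$
The $\Gamma_j$ are independent. With $N\sim\mathrm{Poi}(2v)$, both $\mathbb E\Gamma_j$ and $\mathbb E\Gamma_j^2$ are at most
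$$
\mathbb E[N^2\mathbf 1\{N\ge2\}]\le2\,\mathbb E[N(N-1)]=8v^2 .
$$
Therefore $\mathbb EG_1^2\lesssim rv^2+\bar\epsilon^2r^2v^4$.

*Bound on $G_2$ under $H_1$.* Condition on all the $(L_j,N_j)$, which again fixes $w$. For light $j$, take $\theta_j=\xi_j=Z_j$. Flipping $Z_j$ changes $(X,Y)$ by $2N_j$ in $\ell_1$. By (14), Lemma 4.2 applies with $\min\{1,\eta_j\}\le2\bar\epsilon N_j$. The sum $\sum_jL_jN_j$ is stochastically dominated by $\mathrm{Poi}(2rv)$, and $v\le1/2$. Hence
$$
\mathbb EG_2^2\lesssim r+\bar\epsilon^2\,\mathbb E\Big(\sum_jL_jN_j\Big)^2\lesssim r+\bar\epsilon^2r^2v^2 .
$$

Since $v=M\beta$, these two bounds and (12) give
$$
\mathbb E\langle\varphi,p\rangle^2\lesssim r\beta^2+\bar\epsilon^2r^2M^2\beta^4\lesssim s^2 .
$$
By Lemma 4.1,
$$
\mathrm{TV}(\mathsf R_h,\mathsf S_h)^2\lesssim n\epsilon^2s^2 . \tag{16}
$$

For a users-first protocol, apply Lemma 4.2 instead to the part of the transcript before the curator speaks. Its law depends only on $w$, so every $\eta_j$ is zero. Then (16) holds with $\alpha^2/k$ in place of $s^2$.

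For small $c$, (15), (16) and Pinsker's inequality contradict (13). ∎

### A.6 Proof of Theorem 4.5

Since $q$ is known, the curator can run the given protocol by itself, using its real sample and surrogate users drawn from $q$. It does so on $R$ disjoint batches of size $m$, where $R$ is a large constant, and publishes the transcripts. This message is $\epsilon_c$-DP.

Let $\mathsf S_p$ be the law of one such transcript when the data follow $p$. Under $\mathsf S_q$, the output is "reject" with probability at most $1/3$. Let $\mathcal A_1$ contain those $p\in\mathcal A$ for which it is "reject" with probability at least $1/2$ under $\mathsf S_p$. The *curator's test* rejects if at least $5R/12$ of the transcripts do. For large $R$, it distinguishes $q$ from $\mathcal A_1$ with error at most $0.1$.

Now let $p\in\mathcal A_2=\mathcal A\setminus\mathcal A_1$. The real protocol rejects $p$ with probability at least $2/3$, so its transcript law is at distance at least $1/6$ from $\mathsf S_p$. Apply Lemma 4.1 with $w=q$, and put $u_i=\langle f_i(\tau,\cdot),p\rangle\in[-1,1]$. Then
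$$
\mathbb E_{\mathsf S_p}\min\Big\{1,\ 4\epsilon^2\sum_iu_i^2\Big\}\ge\frac1{180}.
$$
Put $K=2880\,n\epsilon^2$. With probability at least $1/360$,
$$
\sum_iu_i^2\ge\frac1{1440\,\epsilon^2}=\frac{2n}K . \tag{17}
$$
If $K<2$, this is impossible, so $\mathcal A_2$ is empty and no users are needed. Otherwise, for large $R$, one of the transcripts satisfies (17) with probability at least $0.95$.

The *users' test* is as follows. For each transcript and each $\ell=0,\dots,\lfloor\log_2K\rfloor$, draw $K_\ell=\lceil3K2^{-\ell}\rceil$ independent uniform indices $i\in[n]$. These are included in the curator's message. Assign $O(2^\ell\log(K)/\epsilon^2)$ fresh users to each draw. Each of them rounds $f_i(\tau,x)$ to $\pm1$ without bias and applies randomized response.

There are $O(K)$ draws in total. By Hoeffding's inequality and a union bound, with probability at least $0.95$ every draw at level $\ell$ estimates its $u_i$ to within $2^{-\ell/2}/4$. The test rejects if some estimate at level $\ell$ exceeds $2^{-\ell/2}/3$ in absolute value. Under $q$ every $u_i$ is zero, so it rejects with probability at most $0.05$.

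Suppose that a transcript satisfies (17), and let $n_\ell$ count the indices with $2^{-\ell-1}<u_i^2\le2^{-\ell}$. Indices with $u_i^2\le1/K$ contribute at most $n/K$ to (17). Hence $\sum_\ell n_\ell2^{-\ell}\ge n/K$, where the sum is over the levels used. The probability that no level draws one of its own $n_\ell$ indices is at most
$$
\exp\Big(-\sum_\ell K_\ell n_\ell/n\Big)\le e^{-3}.
$$
An accurate estimate for such an index causes rejection, because $1/\sqrt2-1/4>1/3$. So the users' test rejects each $p\in\mathcal A_2$ with probability at least $0.85$. The number of users is
$$
\sum_\ell O\big(K_\ell2^\ell\log(K)/\epsilon^2\big)=O(n\log^2K)=O(n').
$$
Rejecting when either test rejects proves part 1.

If the original protocol is users-first, the functions $f_i$ depend only on the part of the simulation before the curator speaks. That part uses no real data, so it can be generated from public coins. The users' test then needs no curator, which proves part 2. ∎
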